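# Trimmed Estimators for Robust Reduced-Rank Regression: Polynomial-Time Rates and the Price of Adaptive Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regression of $q$ responses on $p$ covariates when the coefficient matrix has rank $r$ and a fraction $\varepsilon$ of the $n$ observations is corrupted. The minimax squared error, $r(p+q)/n+\varepsilon^2$, is attained by an estimator with no known efficient algorithm. We determine, up to logarithmic factors, what efficient computation adds to this rate. The upper bounds come from new polynomial-time trimmed estimators, and the matching lower bounds hold in the low-degree polynomial model.

Under Huber contamination the added term is $\min\{\varepsilon^2r,\ \varepsilon\sqrt{pq/n}\}$. When the outliers may depend on the clean observations, it is $\min\{\varepsilon^2r,\ \varepsilon\sqrt{pq/n}+\varepsilon pq/n\}$. Thus two contamination models with the same statistical rate have computational rates that differ by a power of the dimension.

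## 1 Introduction

Reduced-rank regression is the basic structured model for multivariate responses. On clean data, a rank constraint lowers the squared Frobenius error from $pq/n$ to $r(p+q)/n$ at no computational cost (Bunea, She and Wegkamp, 2011).

Several methods try to keep this gain in the presence of outliers. Yang, Lozano and Aravkin (2016) proposed to robustify any structured M-estimator by trimming the observations with the largest losses. They derived explicit rates for sparse models, examined trace-norm regression by simulation, and left the analysis of more general structures open. She and Chen (2017) use a mean-shift penalty, and Tan, Sun and Witten (2018) a robust loss.

The statistical benchmark is due to Gao (2020, Theorem 4.3). He showed that maximizing a regression depth attains the minimax rate $r(p+q)/n+\varepsilon^2$ under Huber contamination. No efficient algorithm for this estimator is known. For low-rank models with a *scalar* corrupted response, convex programs nearly attain the corresponding rate (Thompson, 2020). A vector response is different: a residual of ordinary length $\sqrt q$ can point in a harmful direction, and its loss does not show this.

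This paper asks how much of the benefit of low rank survives when an estimator must be both robust and efficient. The answer depends on whether the outliers are *oblivious*, meaning independent of the clean observations, or *adaptive*. Up to logarithmic factors, it is as follows.

| Estimators | Outliers | Squared Frobenius error |
|---|---|---|
| unrestricted | either kind | $R_0=\dfrac{r(p+q)}n+\varepsilon^2$ |
| polynomial time | oblivious | $R_{\rm obl}=R_0+\min\Big\{\varepsilon^2r,\ \varepsilon\sqrt{\dfrac{pq}n}\Big\}$ |
| polynomial time | adaptive | $R_{\rm ad}=R_0+\min\Big\{\varepsilon^2r,\ \varepsilon\sqrt{\dfrac{pq}n}+\dfrac{\varepsilon pq}n\Big\}$ |

For example, fix a small $\varepsilon$ and take $p=q$, $r=p^{2/3}$ and $n=p^{5/3}$. The three rates are $1$, $p^{1/6}$ and $p^{1/3}$.

The upper bounds are unconditional and allow both covariates and responses to be corrupted. The lower bounds corrupt only the responses, at random positions. They are proved against low-degree polynomials (Hopkins, 2018; Kunisky, Wein and Bandeira, 2019). This is standard evidence of hardness, not a proof against all algorithms.

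Computational gaps are known for robust sparse estimation (Diakonikolas, Kane and Stewart, 2017; Brennan and Bresler, 2020) and for single-response regression (Diakonikolas, Kong and Stewart, 2019; Diakonikolas et al., 2026). Three earlier findings concern the effect of the contamination model.

- For Gaussian mean estimation, allowing deletions costs statistical query algorithms a factor $\sqrt{\log(1/\varepsilon)}$ (Diakonikolas, Kane and Stewart, 2017).
- For mean *testing*, oblivious and adaptive outliers have different information-theoretic rates (Canonne et al., 2023).
- In general, the two adversaries are equivalent up to a polynomial increase in sample size (Blanc and Valiant, 2025).

To our knowledge, the table gives the first polynomial separation between the two that is purely computational.

Section 2 defines the model and the estimators. Section 3 states a deterministic guarantee and derives the two upper bounds as corollaries. Section 4 gives the lower bounds. The proofs are in the Appendix.

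## 2 A General Framework for Trimming Gradients

**Notation.** Put $d=p+q$ and $D=pq$, and identify $\mathbb R^{p\times q}$ with $\mathbb R^D$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. The letter $C$ denotes an absolute constant and $L$ a factor of the form $C(\log n)^C$. Both may change from line to line. We ignore integer rounding, and treat singular value decompositions and convex programs as solved exactly.

**Motivating Example: Reduced-Rank Regression.** We make two assumptions.

**(RR1)** A clean pair has $x\sim N(0,I_p)$ and $y=\Theta^{*\top}x+z$, where $z\sim N(0,\Sigma)$ is independent of $x$. Here $\operatorname{rank}\Theta^*\le r\le\min(p,q)$, and $\Sigma$ is unknown with $\|\Sigma-I_q\|_{\rm op}\le\varepsilon$.

**(RR2)** We have $\varepsilon\le\varepsilon_0$ and $n\ge C_0\,d\log^4n$, for a small absolute constant $\varepsilon_0$ and a large absolute constant $C_0$.

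The estimator is given $r$, $\varepsilon$ and a bound $\bar\theta\ge\|\Theta^*\|_{\rm op}$. Polynomial time means polynomial in $n$ and $\log(2+\bar\theta)$. The indices split into inliers $G$ and outliers $B$, with $|B|\le\varepsilon n$, in one of two ways.

**(ADA)** An adversary inspects $n$ independent clean pairs, then chooses $B$ and replaces those pairs arbitrarily.

**(OBL)** The set $B$ and the pairs in it are arbitrary. Conditionally on them, the pairs in $G$ are independent and clean.

Model (OBL) contains Huber's model with rate $\varepsilon/2$, up to an event of probability $e^{-\varepsilon n/6}$.

**A family of trimmed estimators.** Given a current estimate $\Theta$ and $N$ observations, form the negative gradients
$$v_i=x_i(y_i-\Theta^\top x_i)^\top. \tag{1}$$
For a clean pair and a fixed $\Theta$, the mean of $v_i$ is $\mu=\Theta^*-\Theta$. As in robust gradient descent (Prasad et al., 2020), we estimate $\mu$, update $\Theta$ and repeat.

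The estimation step is defined for any closed cone $\mathcal C\subset\mathbb R^D$ containing $\mu$ and any compact convex set of weights $\mathcal W\subset[0,1]^N$. Write $m(w)=\frac1N\sum_iw_iv_i$. For a unit vector $U$, let $\operatorname{tm}(U)$ be the average of the numbers $\langle v_i,U\rangle$ after the $\varepsilon N$ largest and the $\varepsilon N$ smallest are removed. Directional trimmed means of this kind appear in Lugosi and Mendelson (2021).

> **Algorithm 1** (tolerance $\eta>0$). Start from any $w\in\mathcal W$ and repeat:
>
> 1. Let $\hat\mu$ be a nearest point of $\mathcal C$ to $m(w)$. If $\hat\mu=0$, return it.
> 2. Put $U=\hat\mu/\|\hat\mu\|$. If $\langle m(w),U\rangle\le\operatorname{tm}(U)+3\eta$, return $\hat\mu$.
> 3. Replace $w$ by its projection onto $\{w'\in\mathcal W:\langle m(w'),U\rangle\le\operatorname{tm}(U)+2\eta\}$.

Like the method of Yang, Lozano and Aravkin, this alternates between weights and a structured fit. The weights, however, respond to the directions of the gradients and not to the sizes of the losses.

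## 3 Statistical Guarantees of the Trimmed Estimators

We use two deterministic conditions.

**(C-1) (Stability)** There is $w^*\in\mathcal W$ such that every unit $U\in\mathcal C$ satisfies
$$|\langle m(w^*)-\mu,U\rangle|\le\eta,\qquad|\operatorname{tm}(U)-\langle\mu,U\rangle|\le\eta .$$

**(C-2) (No cancellation)** Every $w\in\mathcal W$ satisfies $\langle\mu-m(w),\mu\rangle\le\xi$.

**Theorem 1.** *Under (C-1) and (C-2), Algorithm 1 stops after at most $\max_i\|v_i\|^2/\eta^2$ weight updates, and*
$$\|\hat\mu-\mu\|^2\le64\eta^2+16\eta\|\mu\|+4\xi .$$

Condition (C-2) is one-sided and concerns a single direction. The outliers may create large false signals, because the algorithm finds and removes those. They must only be prevented from hiding the true signal. This weak requirement is what lets us exploit obliviousness.

In the next two subsections the $v_i$ are given by (1), and $a$ is a known upper bound on $\|\Theta^*-\Theta\|$.

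### 3.1 Statistical Guarantees under Adaptive Outliers

Here we use the spectral constraint of robust mean estimation (Diakonikolas et al., 2016). Put $\lambda_0=L(\varepsilon+\sqrt{D/N}+D/N)$ and $\gamma=Ca\sqrt{\log(1/\varepsilon)}$, and let
$$\mathcal W_{\rm ad}=\Big\{w\in[0,1]^N:\ \sum_iw_i\ge(1-2\varepsilon)N,\ \ \sup_{\|U\|=1}\frac1N\sum_iw_i\langle v_i,U\rangle^2\le\big(\sqrt{1+\lambda_0}+\gamma\big)^2\Big\}.$$
The iteration starts from an estimate that is accurate in operator norm. That estimate supplies the term $\varepsilon^2r$ in the rate.

**Corollary 1.** *Under (RR1), (RR2) and (ADA), a polynomial-time estimator satisfies $\|\hat\Theta-\Theta^*\|^2\le L\,R_{\rm ad}$ with probability at least $1-C/n$.*

### 3.2 Statistical Guarantees under Oblivious Outliers

The rates $R_{\rm obl}$ and $R_{\rm ad}$ differ in order only when $n<D$. In that regime the term $D/N$ in $\lambda_0$ comes from the diagonal of the Gram matrix, so we discard the diagonal.

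Replace by zero every $v_i$ of norm above $C\sqrt D\log n$. Put $K_{ij}=\langle v_i,v_j\rangle\mathbf 1\{i\ne j\}$ and $\lambda=L\sqrt{D/N}+Ca^2$. Write $K_T$ for the principal submatrix on $T$.

1. Start with $T=[N]$. While $\|K_T\|_{\rm op}>2\lambda N$, take a unit eigenvector $\alpha$ for an eigenvalue of largest modulus and delete one index, choosing $i$ with probability $\alpha_i^2$. Call the final set $T_1$.
2. Delete from $T_1$ the $2\varepsilon N$ indices $j$ with the smallest row sums $\sum_{i\in T_1}K_{ij}$. Call the result $T_2$.
3. Let $\mathcal W_{\rm obl}$ consist of the $w\in[0,1]^N$ supported on $T_2$ with $\sum_iw_i\ge(1-13\varepsilon)N$.

Filtering a Gram matrix by its spectrum and then by its row sums is an idea from the mean tester of Canonne et al. (2023). It does not make $m(w)$ close to $\mu$. We show that under (OBL) it does give (C-2), which Theorem 1 turns into estimation.

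**Corollary 2.** *Under (RR1), (RR2) and (OBL), a randomized polynomial-time estimator satisfies $\|\hat\Theta-\Theta^*\|^2\le L\,R_{\rm obl}$ with probability at least $1-C/n$.*

**Remarks.** Without a limit on computation, squared error $L\,R_0$ is attainable even under (ADA); see Appendix C.2. The matching lower bound of order $R_0$ already holds for Huber contamination with $\Sigma=I$ (Gao, 2020, Section 4.3). This gives the first row of the table.

## 4 Computational Limits of Robust Reduced-Rank Regression

Let $\mathbb Q$ be the law of matrices $X\in\mathbb R^{n\times p}$ and $Y\in\mathbb R^{n\times q}$ with independent standard Gaussian entries. All parameters may vary with $n$, subject to (RR2).

**Theorem 2.** *Let $k\ge2$ and $\Lambda=(k\log n)^{C_1}$, for a large absolute constant $C_1$. Consider either (OBL) with $R=R_{\rm obl}$ or (ADA) with $R=R_{\rm ad}$. Suppose that*
$$\Lambda R_0\le\rho^2\le R/\Lambda .$$
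*Then there is a law $\mathbb P$ for $(X,Y)$ with the following properties as $n\to\infty$.*

*(a) Suppose an estimator achieves $\|\hat\Theta-\Theta^*\|\le\rho/10$ with probability at least $1/2$ throughout the model. Then one call to it, with polynomial extra time, gives a test of $\mathbb Q$ against $\mathbb P$ with level $o(1)$ and power at least $1/2-o(1)$.*

*(b) Uniformly over all $f\in L^2(\mathbb Q)$ that are polynomials of degree at most $k$ in $Y$, with arbitrary dependence on $X$,*
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}f}.$$

*(c) If also $\rho^4\le\varepsilon rq/(\Lambda\sqrt n)$, then $\mathbb P$ can be chosen so that the estimator in (a) needs to work only for $\Sigma=I$.*

Take $k$ to be any power of $\log n$. Either $R\le\Lambda^2R_0$, and the statistical lower bound already matches $R$, or the theorem applies with $\rho^2=R/\Lambda$. Both corollaries are therefore optimal up to logarithmic factors in the low-degree model.

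**The hard instance.** Let $b_1,\dots,b_n$ be independent. Each equals $1-2/\varepsilon$ with probability $\varepsilon/2$, marking an outlier, and equals $1$ otherwise. Thus $\mathbb Eb_i=0$. Put $\Gamma=\operatorname{diag}(b)$. Let $X$, $F\in\mathbb R^{p\times r}$ and $V\in\mathbb R^{q\times r}$ be standard Gaussian, with all of these independent. For switches $\chi,\iota\in\{0,1\}$, define
$$s=\frac\rho{\sqrt D},\qquad\Theta^*=\frac s{\sqrt r}FV^\top,\qquad A=s^2\Big(\frac{VV^\top}r-\chi I\Big),\qquad A_0=s^2\Big(\frac{VV^\top}r-I\Big).$$
Set $Y=\Gamma X\Theta^*+E$, where, given $(X,b,F,V)$, the matrix $E$ is centered Gaussian with covariance
$$I-p\,\Gamma^2\otimes A-\chi s^2\,\Gamma XX^\top\Gamma\otimes I_q+\iota\,p\,\Gamma\otimes A_0 . \tag{2}$$
Appendix D handles the rare event on which (2) is not a valid covariance. The switch $\iota=1$ is used only for part (c).

Multipliers with mean zero are the usual device for hiding a signal from first moments (Diakonikolas, Kane and Stewart, 2017; Brennan and Bresler, 2020). The new ingredient is the term with $\chi=1$. It subtracts from the noise the covariance that a *full-rank* Gaussian coefficient matrix would have produced. This cancels the second moments of the signal as well, at the cost of correlating the outliers with the clean noise.

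**Remarks.** For an accuracy $\rho$ with $\varepsilon\ll\rho\ll\varepsilon\sqrt r$, the sample sizes for the three rows of the table are
$$\frac{rd}{\rho^2},\qquad\frac{rd}{\rho^2}+\frac{\varepsilon^2pq}{\rho^4},\qquad\frac{rd}{\rho^2}+\frac{\varepsilon^2pq}{\rho^4}+\frac{\varepsilon pq}{\rho^2}.$$
In particular, once $r$ exceeds a power of $\log n$, reaching error near $\varepsilon$ efficiently takes about $pq/\varepsilon^2$ observations. This is as many as with no rank constraint at all.

The condition in (c) holds automatically under (OBL) when $p\le q$. It also holds for both adversaries in the example of Section 1. So neither the gap nor the separation depends on uncertainty about $\Sigma$.

## 5 Concluding Remarks

We have identified the computational rates of robust reduced-rank regression under both standard kinds of contamination, and shown that trimming gradients attains them. Two questions remain. One is the sharp rate for exactly isotropic noise outside the range of Theorem 2(c), where the covariance of the responses may carry usable information. The other is whether the lower bounds follow from a standard average-case assumption by reduction.

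# Appendix

## A Proof of Theorem 1

By (C-1), $w^*$ belongs to the convex set in step 3. An update lowers $\langle m(w),U\rangle$ by at least $\eta$, so it moves $w$ by at least $\eta\sqrt N/\max_i\|v_i\|$. Projection onto a convex set containing $w^*$ lowers $\|w-w^*\|^2$ by at least the square of the distance moved. Initially $\|w-w^*\|^2\le N$, which bounds the number of updates.

At termination, (C-1) gives $\langle m(w)-\mu,\hat\mu\rangle\le4\eta\|\hat\mu\|$. Since $\mu\in\mathcal C$, we also have $\|m(w)-\hat\mu\|\le\|m(w)-\mu\|$. Hence
$$\|\hat\mu-\mu\|^2\le2\langle m(w)-\mu,\hat\mu-\mu\rangle\le8\eta\big(\|\hat\mu-\mu\|+\|\mu\|\big)+2\xi .$$
The inequality $8\eta t\le t^2/2+32\eta^2$ finishes the proof. ∎

## B Useful Lemmas

Let $N\le n$, and put
$$\delta=\varepsilon\log(1/\varepsilon),\qquad\eta_0=\delta+\sqrt{rd/N}.$$
Call $u\in[0,1]^N$ *admissible* if $\sum_i(1-u_i)\le20\varepsilon N$.

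**Lemma 1.** *Take $N$ clean pairs with $\varepsilon^2N\ge d+\log n$, and put $\omega_i=(x_i,z_i)\in\mathbb R^d$. With probability at least $1-Cn^{-2}$, every admissible $u$ and every unit $U$ of rank at most $4r$ satisfy*
$$\Big\|\frac1N\sum_iu_i\omega_i\omega_i^\top-I\Big\|_{\rm op}\le C\delta,\qquad\Big|\frac1N\sum_iu_i\,x_i^\top Uz_i\Big|\le C\eta_0 .$$
*On the same event, every set $S$ with $|S|\le20\varepsilon N$ satisfies $\|\sum_S\omega_i\omega_i^\top\|_{\rm op}\le C\delta N$ and $|\sum_Sx_i^\top Uz_i|\le C\eta_0N$.*

*Proof.* There are at most $e^{C\delta N}$ such sets $S$. The Gaussian singular value bounds and a union bound give $\|\sum_S\omega_i\omega_i^\top\|_{\rm op}\le C\delta N$ for all of them. They also give the first displayed inequality for $u\equiv1$.

Now condition on $X$ and fix any $S\subset[N]$. The variable $\sup_U\langle U,X_S^\top Z_S\rangle$ has mean at most
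$$2\sqrt r\,\mathbb E\|X_S^\top Z_S\|_{\rm op}\le C\sqrt{rd}\,\|X_S\|_{\rm op}.$$
It is a $C\|X_S\|_{\rm op}$-Lipschitz function of standard Gaussians. Concentration and a union bound show that it is at most $C\sqrt{\delta N}(\sqrt{rd}+\sqrt{\delta N})$ for all small $S$. For $S=[N]$ it is at most $C\sqrt N(\sqrt{rd}+\sqrt{\log n})$. Both bounds are at most $C\eta_0N$.

Finally, for admissible $u$ the vector $1-u$ is a convex combination of indicators of small sets. ∎

**Lemma 2.** *Let $g_1,\dots,g_N$ be independent copies of a centered $g\in\mathbb R^D$, with $D\le n^2$. Suppose $\|\langle g,U\rangle\|_{L^t}\le Ct\|U\|$ for all $U$ and all $t\ge1$. Each of the following holds with probability at least $1-n^{-2}$.*

*(a) For a fixed matrix $J$,*
$$\Big\|\sum_i(Jg_i)(Jg_i)^\top\Big\|_{\rm op}^{1/2}\le\sqrt{N\|\operatorname{Cov}(Jg)\|_{\rm op}}+L\|J\|.$$

*(b) The matrix with entries $\langle g_i,g_j\rangle\mathbf 1\{i\ne j\}$ has operator norm at most $L\sqrt{N(N+D)}$.*

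*(c) If $\operatorname{Cov}(g)\succeq(1-\varepsilon)I$, then all admissible $u$ and all unit $U$ satisfy*
$$\frac1N\sum_iu_i\langle g_i,U\rangle^2\ge1-L\big(\varepsilon+\sqrt{D/N}\big).$$

*Proof.* (a) We use the matrix Chernoff inequality (Tropp, 2012). If $W_i$ are independent $D\times D$ matrices with $0\preceq W_i\preceq\beta I$, then with probability at least $1-De^{-t}$,
$$\Big\|\sum_iW_i\Big\|_{\rm op}^{1/2}\le\Big\|\sum_i\mathbb EW_i\Big\|_{\rm op}^{1/2}+C\sqrt{\beta t}.$$
Minkowski's inequality over the rows of $J$ shows that $\|Jg\|$ has $L^t$ norm at most $Ct\|J\|$. Truncate at a multiple of this level. For every $t\ge\log n$ we obtain (a), with $Ct^{3/2}$ in place of $L$ and failure probability $e^{-t}$.

(b) Let $H$ have rows $g_i$. Let $S$ be a uniformly random subset of $[N]$, and $P_S$ the coordinate projection onto it. The matrix in question equals $4\,\mathbb E_S[P_SHH^\top P_{S^c}]$.

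Fix $S$ and condition on $H_{S^c}$. Apply the tail bound just proved with $J=H_{S^c}$, using $\|J\|\le\sqrt N\|J\|_{\rm op}$. Apply it again with $J=I$ to bound $\|H_{S^c}\|_{\rm op}$. With probability at least $1-2e^{-t}$,
$$\|H_SH_{S^c}^\top\|_{\rm op}\le Ct^3\sqrt{N(N+D)}.$$
So the $L^{\log n}$ norm of this variable is at most $L\sqrt{N(N+D)}$. Average over $S$ and apply Markov's inequality.

(c) Let $\phi(t)=\min(t^2,C\log^2n)$. Then $\mathbb E\phi(\langle g,U\rangle)\ge1-\varepsilon-1/n$. The function $\phi$ is bounded by $L$ and is $L$-Lipschitz. By symmetrization, contraction and bounded differences, its empirical mean is within $L\sqrt{D/N}$ of its expectation for all unit $U$. Inserting admissible weights loses at most $L\varepsilon$. ∎

## C Proofs of Corollary 1 and Corollary 2

We may assume $\varepsilon\ge\sqrt{d/n}\,\log^2n$. Otherwise we raise $\varepsilon$ to this value, and the estimator of C.1 already has squared error at most $L\,rd/n$. Under this assumption, Lemma 1 applies whenever $N\ge n/(C\log n)$.

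### C.1 Initialization in operator norm

Given $\Theta$, put $\Delta=\Theta^*-\Theta$, $t=\|\Delta\|_{\rm op}$ and $e_i=y_i-\Theta^\top x_i$. Choose $w\in[0,1]^N$ to minimize $\|\frac1N\sum_iw_ie_ie_i^\top\|_{\rm op}$ subject to
$$\sum_iw_i\ge(1-\varepsilon)N,\qquad\frac1N\sum_iw_ix_ix_i^\top\preceq(1+C\delta)I .$$
This is a semidefinite program. Inliers have $e_i=\Delta^\top x_i+z_i$. So by Lemma 1, the indicator of $G$ is feasible and has value at most $(1+C\delta)(1+t^2)$.

The restriction of $w$ to $G$ is admissible. Hence the inliers contribute at least $(1-C\delta)I$ to each of the two second moment matrices. Subtracting,
$$\frac1N\sum_Bw_ix_ix_i^\top\preceq C\delta I,\qquad\frac1N\sum_Bw_ie_ie_i^\top\preceq C(\delta+t^2)I .$$
By Cauchy–Schwarz, $\|\frac1N\sum_Bw_ix_ie_i^\top\|_{\rm op}\le C\sqrt{\delta(\delta+t^2)}$. Lemma 1 also gives $\|\frac1N\sum_Gw_ix_ie_i^\top-\Delta\|_{\rm op}\le C\delta(1+t)$.

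The update $\Theta+\frac1N\sum_iw_ix_ie_i^\top$ therefore has operator norm error at most $C\delta+C\sqrt\delta\,t\le C\delta+t/2$. Iterate $O(\log(n(2+\bar\theta)))$ times from zero and take the best rank $r$ approximation. The result $\Theta^0$ satisfies
$$\|\Theta^0-\Theta^*\|_{\rm op}\le C\delta\le1,\qquad\|\Theta^0-\Theta^*\|^2\le Cr\delta^2 . \tag{3}$$
This proves both corollaries when the minimum in the rate equals $\varepsilon^2r$.

### C.2 The outer iteration

Subtract $\Theta^{0\top}x_i$ from each response. By (3), we may now assume that $\Theta^*$ lies in
$$\mathcal B=\{\Theta:\operatorname{rank}\Theta\le2r,\ \|\Theta\|_{\rm op}\le1\}.$$
A nearest point of $\mathcal B$ is found by truncating and clipping singular values.

Start with $\Theta=0$ and $a^2=2r$. In each round, run Algorithm 1 on the vectors (1), with $\mathcal C$ the matrices of rank at most $4r$ and $\eta=C(\eta_0+\delta a)$. Then replace $\Theta$ by a nearest point of $\mathcal B$ to $\Theta+\hat\mu$. The new error is at most $2\|\hat\mu-\Delta\|$, where $\mu=\Delta=\Theta^*-\Theta$.

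**Verification of (C-1).** Inliers have $v_i=x_ix_i^\top\Delta+x_iz_i^\top$. So by Lemma 1, every admissible $u$ supported on $G$ satisfies
$$|\langle m(u)-\Delta,U\rangle|\le C(\eta_0+\delta\|\Delta\|)\quad\text{for all unit }U\in\mathcal C . \tag{4}$$
By interlacing of order statistics, $\operatorname{tm}(U)$ lies between two averages of $\langle v_i,U\rangle$, each over $(1-2\varepsilon)N$ inliers. So $|\operatorname{tm}(U)-\langle\Delta,U\rangle|$ obeys the same bound. Thus (C-1) holds once $\mathcal W$ contains an admissible vector supported on $G$.

**What remains.** Suppose that, for a sufficiently small absolute constant $c$, (C-2) holds with
$$\xi\le ca^2+C\eta_0^2+\xi_0 , \tag{5}$$
where $\xi_0$ does not depend on $a$. Theorem 1 then lets us replace $a^2$ by $a^2/4+C(\eta_0^2+\xi_0)$. After $O(\log n)$ rounds, the squared error is at most $C(\eta_0^2+\xi_0)$. We prove (5) in C.3 and C.4.

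**An inefficient estimator.** The bound on $\operatorname{tm}$ holds for all $\Theta$ simultaneously. Search for a $\Theta$ of rank at most $r$ whose vectors (1) have $|\operatorname{tm}(U)|\le C\eta_0$ for all unit $U$ of rank at most $2r$. The true parameter qualifies. Taking $U=\Delta/\|\Delta\|$ shows that any solution has $\|\Delta\|\le C\eta_0$. This proves the remark in Section 3.2.

### C.3 Adaptive outliers

Use all $N=n$ observations in every round. Replace by zero every $v_i$ of norm above $CN$. By Lemma 1 this affects no inlier, and it makes the iteration count in Theorem 1 polynomial.

Apply Lemma 2(a) with $J=I$, and Lemma 2(c), to the clean vectors $g_i=x_iz_i^\top$. For all admissible $u$ and all unit $U$,
$$1-\lambda_0\le\frac1N\sum_iu_i\langle g_i,U\rangle^2\le1+\lambda_0 . \tag{6}$$
This event does not involve $\Theta$, so the data can be reused.

Let $G'$ be $G$ without the $\varepsilon N$ indices having the largest $\|\Delta^\top x_i\|$. By Lemma 1, the sum of $\|\Delta^\top x_i\|^2$ over the removed indices is at most $C\delta Na^2$. Hence $\|\Delta^\top x_i\|^2\le Ca^2\log(1/\varepsilon)$ on $G'$. For every unit $U$,
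$$\frac1N\sum_{G'}\langle v_i-g_i,U\rangle^2\le\max_{G'}\|\Delta^\top x_i\|^2\cdot\frac1N\sum_{G'}\|U^\top x_i\|^2\le\gamma^2 . \tag{7}$$
By (6) and (7), the indicator of $G'$ lies in $\mathcal W_{\rm ad}$. This gives (C-1).

Now take any $w\in\mathcal W_{\rm ad}$. Its restriction to $G'$ is admissible, so (6) and (7) give
$$\frac1N\sum_{G'}w_i\langle v_i,U\rangle^2\ge1-\lambda_0-2\gamma .$$
Subtracting this from the constraint defining $\mathcal W_{\rm ad}$,
$$\frac1N\sum_Bw_i\langle v_i,U\rangle^2\le3\lambda_0+4\gamma+2\gamma^2 .$$
Apply Cauchy–Schwarz on $B$ and (4) on $G$, in the direction of $\Delta$. This yields
$$\langle\Delta-m(w),\Delta\rangle\le a\eta+Ca\sqrt{\varepsilon\lambda_0+\delta a+\delta a^2}.$$
For small $\varepsilon_0$, Young's inequality gives (5) with $\xi_0=C\varepsilon\lambda_0$. Together with (3), this proves Corollary 1. ∎

### C.4 Oblivious outliers

If $n\ge D$, then $R_{\rm ad}\le2R_{\rm obl}$ and Corollary 1 suffices. So assume $n<D$.

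Split the sample at random into $O(\log n)$ batches of size $N$. Use one batch for C.1 and a fresh batch for each later round. With probability at least $1-C/n$, every batch has at most $2\varepsilon N$ outliers. Rename $2\varepsilon$ as $\varepsilon$.

Fix a round, and condition on the split, the outliers and all earlier rounds. By (OBL), the inliers of the batch have $v_i=\Delta+g_i$, where the $g_i$ are independent and centered. The vectors $v_j$ with $j\in B$ are now *fixed*. Each $\langle g_i,U\rangle$ is a Gaussian polynomial of degree two, and $\|\Delta\|_{\rm op}\le2$. So the moment condition of Lemma 2 holds by hypercontractivity.

Let $P$ be the projection onto the span of $\{v_j:j\in B\}$. Apply Bernstein's inequality and Lemma 2. With probability at least $1-Cn^{-2}$, no inlier is replaced by zero, and the following hold for one polylogarithmic factor $L_1\ge1$:

- **(F1)** $\|v_j\|\le L_1\sqrt D$ for all $j$, and $|\langle g_i,\Delta\rangle|\le L_1a$ for $i\in G$.
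- **(F2)** $|\langle v_j,\sum_{i\in G\setminus\{j\}}g_i\rangle|\le L_1\sqrt{ND}$ for all $j$.
- **(F3)** The Gram matrix of $(g_i)_{i\in G}$, with its diagonal removed, has operator norm at most $L_1\sqrt{ND}$.
- **(F4)** $\|\sum_G(Pg_i)(Pg_i)^\top\|_{\rm op}\le L_1N$.

Take $\lambda=C(L_1^2\sqrt{D/N}+a^2)$. Since $D\ge N$, we have $L_1a\le L_1^2+a^2\le\lambda/C$. Therefore (F1) and (F3) give $\|K_G\|_{\rm op}\le\lambda N$.

**The spectral step removes few points.** Suppose $K_T\alpha=\kappa\alpha$ with $|\kappa|=\|K_T\|_{\rm op}>2\lambda N$. The inlier rows of this equation read
$$(\kappa I-K_{G\cap T})\alpha_G=K_{G\cap T,\,B\cap T}\,\alpha_B .$$
The left side has norm at least $|\kappa|\|\alpha_G\|/2$, and the right side has norm at most $|\kappa|\|\alpha_B\|$. So $\|\alpha_B\|^2\ge1/5$.

Each deletion therefore hits an outlier with conditional probability at least $1/5$. There are at most $\varepsilon N$ outliers. By comparison with a binomial variable, at most $10\varepsilon N$ deletions occur, except with probability $e^{-\varepsilon N/4}$. The indicator of $G\cap T_2$ then lies in $\mathcal W_{\rm obl}$, which gives (C-1).

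**The surviving row sums are bounded below.** Put $\sigma_j=\sum_{i\in T_1}K_{ij}$. The set $T_1\setminus T_2$ contains a set $S$ of $\varepsilon N$ inliers, and
$$\sum_{j\in S}\sigma_j=\mathbf 1_S^\top K\mathbf 1_G-\mathbf 1_S^\top K\mathbf 1_{G\setminus T_1}+\mathbf 1_S^\top K\mathbf 1_{B\cap T_1}.$$
Each term has modulus at most $C\varepsilon\lambda N^2$. For the first, use (F1) and (F2). For the second, use $\|K_G\|_{\rm op}\le\lambda N$. For the third, use $\|K_{T_1}\|_{\rm op}\le2\lambda N$. The deleted row sums were the smallest ones, so
$$\sigma_j\ge-C\lambda N\qquad\text{for all }j\in T_2 . \tag{8}$$

**The outliers cannot cancel the signal.** Take $w\in\mathcal W_{\rm obl}$ and put $\nu=\sum_Bw_jv_j$. By (8) and the bound on $K_{T_1}$,
$$\Big\langle\nu,\sum_{G\cap T_1}v_i\Big\rangle=\sum_Bw_j\sigma_j-w_B^\top K\mathbf 1_{B\cap T_1}\ge-C\varepsilon\lambda N^2 .$$
The left side equals
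$$|G\cap T_1|\,\langle\nu,\Delta\rangle+\Big\langle\nu,\sum_Gg_i\Big\rangle-\Big\langle\nu,\sum_{G\setminus T_1}Pg_i\Big\rangle .$$
By (F2), the middle term has modulus at most $\varepsilon\lambda N^2$. For the last term, note that
$$\|\nu\|^2=\sum_Bw_j^2\|v_j\|^2+w_B^\top Kw_B\le\varepsilon N(L_1^2D+2\lambda N)\le C\varepsilon N^2\lambda^2/L_1^2 ,$$
while (F4) gives $\|\sum_{G\setminus T_1}Pg_i\|^2\le10\varepsilon L_1N^2$. So the last term has modulus at most $C\varepsilon\lambda N^2$ too.

Since $|G\cap T_1|\ge N/2$, we conclude that $\langle\nu,\Delta\rangle/N\ge-C\varepsilon\lambda$. Adding (4) for the inliers gives
$$\langle\Delta-m(w),\Delta\rangle\le a\eta+C\varepsilon\lambda .$$
The coefficient of $a^2$ in $\lambda$ is an absolute constant. Hence, for small $\varepsilon_0$, (5) holds with $\xi_0=L\varepsilon\sqrt{D/N}$. A union bound over the rounds, together with (3), proves Corollary 2. ∎

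## D Proof of Theorem 2

Take $\chi=1$ if $R=R_{\rm ad}$ and $n<D$, and $\chi=0$ otherwise. Take $\iota=1$ for part (c), and $\iota=0$ otherwise.

The hypothesis gives $R\ge\Lambda^2R_0$, so the minimum in the definition of $R$ is at least $R/2$. Consequently
$$\rho^2\le\frac{2\varepsilon^2r}\Lambda,\qquad\chi\rho^2\le\frac{4\varepsilon D}{n\Lambda},\qquad\rho^4\le\frac{16\,\varepsilon^2r^\chi D}{n\Lambda^2}. \tag{9}$$
When $\chi=1$, the third inequality follows by multiplying the first two. Comparing the first with $\rho^2\ge\Lambda R_0$ gives $r\ge\Lambda^2/2$ and $\varepsilon^2n\ge\Lambda^2d/2$. In particular, $k\le n$ and $1/\varepsilon\le n$.

### D.1 The instance is a valid contaminated sample

Let $\mathcal E$ be the event, depending on $(X,b,V)$, that
$$p\max(\|A\|_{\rm op},\|A_0\|_{\rm op})\le\varepsilon^2/32,\qquad\chi s^2\|\Gamma X\|_{\rm op}^2\le1/4 .$$
On $\mathcal E$, the matrix (2) lies between $I/2$ and $3I/2$. Define $\mathbb P$ by the construction of Section 4 on $\mathcal E$, and by taking $Y$ standard Gaussian off $\mathcal E$.

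Put $t=\sqrt\Lambda$. With probability at least $1-Ce^{-t}$, we have $\|V\|_{\rm op}^2\le Ctq$, $|B|\le Ct\varepsilon n$, and
$$\|\Gamma X\|_{\rm op}^2\le\|X\|_{\rm op}^2+4\varepsilon^{-2}\|X_B\|_{\rm op}^2\le Ctn/\varepsilon .$$
By (9), these bounds imply $\mathcal E$. Thus $\Pr(\mathcal E^c)\le Ce^{-\sqrt\Lambda}$.

Draw $\Xi\in\mathbb R^{p\times q}$ with independent $N(0,s^2)$ entries, and put $Y'=Y+\chi X\Xi$. This adds $\chi s^2XX^\top\otimes I$ to the noise covariance. On the inlier block, where $b_i=1$, it cancels the third term of (2).

So, conditionally on $(X,b,F,V)$ and on $\mathcal E$, the inlier rows of $Y'-X\Theta^*$ are independent $N(0,\Sigma)$ vectors with
$$\Sigma=I-pA+\iota pA_0 .$$
This covariance depends only on $V$, and $\|\Sigma-I\|_{\rm op}\le\varepsilon$. If $\iota=1$, then $\Sigma=(1-(1-\chi)\rho^2/q)I$. Rescaling $Y'$ by a known factor $1+o(1)$ then makes $\Sigma=I$, as part (c) requires.

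If $\chi=0$, the rows are independent given $(F,V)$, and we have Huber contamination. If $\chi=1$, an adaptive adversary can draw $b$ and then sample the outlying responses from their conditional law given $X$ and the inliers. Also $|B|\le\varepsilon n$ with probability $1-o(1)$. So in both cases $(X,Y')$ can be coupled to agree with a valid contaminated sample with probability $1-o(1)$.

### D.2 Proof of (a)

Run the estimator on $(X,Y')$, take a best rank $r$ approximation of its output, and normalize this to a unit matrix $U$. If the output is zero, use any unit matrix of rank one. Compute, by sorting,
$$\tau=\max_{|S|\le\varepsilon n}\Big(-\frac1n\sum_{i\in S}x_i^\top Uy_i\Big),$$
where $y_i$ are the rows of $Y$. Reject $\mathbb Q$ if $\tau\ge\rho/4$.

Under $\mathbb Q$, Lemma 1 holds uniformly in $U$ and gives $\tau\le C\sqrt{R_0}\log n=o(\rho)$. So the level is $o(1)$.

Under $\mathbb P$, we have $\mathbb E\|\Theta^*\|^2=\rho^2$ and $\operatorname{Var}\|\Theta^*\|^2=O(\rho^4/r)$. Hence $\|\Theta^*\|/\rho\to1$ in probability. When the estimator succeeds, its rank $r$ approximation is within $\rho/5$ of $\Theta^*$, so $\langle U,\Theta^*\rangle\ge(3/5-o(1))\rho$. Choosing $S=B$ gives
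$$\tau\ge\frac{2/\varepsilon-1}n\langle U,X_B^\top X_B\Theta^*\rangle-\frac{\sqrt r}n\|X_B^\top E_B\|_{\rm op}.$$
Since $\varepsilon n/p\to\infty$, the matrix $\frac{2/\varepsilon-1}nX_B^\top X_B$ is within $o_P(1)$ of $(1-\varepsilon/2)I$ in operator norm. The conditional covariance of $E$ is at most $3I/2$, so the last term is $O_P(\sqrt{rd/n})=o_P(\rho)$. The test therefore rejects with probability at least $1/2-o(1)$.

### D.3 Proof of (b)

**Reduction to overlaps.** Integrate out $F$. Given $(X,b,V)$, the matrix $\Gamma X\Theta^*$ is centered Gaussian with covariance $\Gamma XX^\top\Gamma\otimes s^2VV^\top/r$. Adding (2), we find that $Y$ is centered Gaussian with covariance $I+M\mathbf 1_{\mathcal E}$, where
$$M=M_1+M_2,\qquad M_1=\Gamma(XX^\top-pI)\Gamma\otimes A,\qquad M_2=\iota\,p\,\Gamma\otimes A_0 .$$

Under $N(0,I+M)$, the Hermite tensors of odd order have mean zero. The tensor of order $2j$ has mean $(2j-1)!!\operatorname{Sym}(M^{\otimes j})$. Symmetrization is a contraction, and $((2j-1)!!)^2\le(2j)!$. Moreover, $X$ has the same law under $\mathbb P$ and $\mathbb Q$. Expanding $f$ in Hermite polynomials of $Y$ and applying Cauchy–Schwarz gives
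$$\frac{(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2}{\operatorname{Var}_{\mathbb Q}f}\le\sum_{1\le j\le k/2}\mathbb E_X\big\|\mathbb E_{b,V}[M^{\otimes j}\mathbf 1_{\mathcal E}]\big\|^2 . \tag{10}$$

The variable $\|M\|$ has $L^{2k}$ norm at most $n^C$. Hence
$$\mathbb E\big[\|M\|^{2j}\mathbf 1_{\mathcal E^c}\big]\le n^{Ck}\Pr(\mathcal E^c)^{1/2}=o(1/k),$$
provided $C_1$ is large. So it suffices to bound (10) without the indicator.

Let primes denote an independent copy of $(b,V)$, with the same $X$. Put $\beta_i=\|\langle M_i,M_i'\rangle\|_{L^k}$ for $i=1,2$. Expand $M^{\otimes j}$ into $2^j$ tensor products. For a product with $h$ factors $M_1$, the squared norm of its mean over $(b,V)$, averaged over $X$, equals
$$\mathbb E\big[\langle M_1,M_1'\rangle^h\langle M_2,M_2'\rangle^{j-h}\big]\le\beta_1^h\beta_2^{j-h},$$
by Hölder's inequality. The triangle inequality now gives
$$\mathbb E_X\|\mathbb E_{b,V}M^{\otimes j}\|^2\le\big(\sqrt{\beta_1}+\sqrt{\beta_2}\big)^{2j}. \tag{11}$$
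It remains to show that $\beta_1$ and $\beta_2$ tend to zero.

Put $c_i=b_ib_i'$ and $h_{ij}=\langle x_i,x_j\rangle-p\mathbf 1\{i=j\}$. Then
$$\langle M_1,M_1'\rangle=\langle A,A'\rangle\sum_{i,j}c_ic_jh_{ij}^2,\qquad\langle M_2,M_2'\rangle=\iota p^2\langle A_0,A_0'\rangle\sum_ic_i .$$
In each product the two random factors are independent.

**The factors involving $V$.** The entries of $A_0$ on and above the diagonal are centered and uncorrelated, with variance at most $2s^4/r$. So $\|\langle A_0,A_0'\rangle\|_{L^2}\le Cs^4q/r$. If $\chi=1$, then $A=A_0$. If $\chi=0$, then $A=A_0+s^2I$, which gives $\|\langle A,A'\rangle\|_{L^2}\le Cs^4q$. These are Gaussian polynomials of degree four, so hypercontractivity gives
$$\|\langle A,A'\rangle\|_{L^k}\le Ck^2\frac{s^4q}{r^\chi},\qquad\|\langle A_0,A_0'\rangle\|_{L^k}\le Ck^2\frac{s^4q}r . \tag{12}$$
The factor $r^\chi$ is exactly what the adaptive adversary gains.

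**The factors involving $b$ and $X$.** The $c_i$ are independent and centered. They satisfy $\mathbb Ec_i^2\le4/\varepsilon^2$ and $c_i^2\le16/\varepsilon^4\le16n/\varepsilon^2$. Bernstein's inequality gives
$$\Big\|\sum_ic_i^2\Big\|_{L^k}\le\frac{Ckn}{\varepsilon^2},\qquad\Big\|\sum_ic_i\Big\|_{L^k}\le\frac{Ck\sqrt n}\varepsilon . \tag{13}$$
For fixed coefficients $a_{ij}$, decoupling, symmetrization and hypercontractivity for Rademacher chaos give
$$\Big\|\sum_{i\ne j}a_{ij}c_ic_j\Big\|_{L^k}\le Ck\,\max_{i,j}|a_{ij}|\,\Big\|\sum_ic_i^2\Big\|_{L^k}.$$
The diagonal terms satisfy the same bound directly.

Each $h_{ij}$ has $L^t$ norm at most $Ct\sqrt p$. So $\max_{i,j}h_{ij}^2$ has $L^k$ norm at most $C(k+\log n)^2p$. Conditioning on $X$ and taking $a_{ij}=h_{ij}^2$ yields
$$\Big\|\sum_{i,j}c_ic_jh_{ij}^2\Big\|_{L^k}\le(k\log n)^C\,\frac{pn}{\varepsilon^2}. \tag{14}$$

**Conclusion.** Combine (12)–(14) and substitute $s^2=\rho^2/D$:
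$$\beta_1\le(k\log n)^C\frac{\rho^4n}{\varepsilon^2r^\chi D},\qquad\beta_2\le\iota\,Ck^3\,\frac{\rho^4\sqrt n}{\varepsilon rq}.$$
For large $C_1$, the first tends to zero by (9). The second is zero when $\iota=0$, and tends to zero under the hypothesis of (c). By (10) and (11), this proves (b), including for the instance used in (c). ∎
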